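\documentclass[10pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\Lie}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newtheorem{ass}{Assumption}
\newtheorem{rem}{Remark}
\newtheorem{lem}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}

\title{Model Predictive Control of Nonholonomic Systems:\\
Sharp Conditions on the Exponents of the Stage Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Model predictive control (MPC) without terminal conditions is known to stabilize nonholonomic systems locally if the horizon is long and the stage cost is homogeneous in privileged coordinates. We replace homogeneity by one inequality. Consider a smooth bracket-generating kinematic system ($m=1$) or its fully actuated dynamic extension with independent velocities ($m=2$). Let the position penalty lie between the powers $d_+$ and $d_-$ of the sub-Riemannian distance, and let velocities and inputs carry the exponent~$b$. If $m(d_+-d_-)\le 1-d_-/b$, then long horizons give asymptotic stability and exponential convergence from any prescribed compact set of null-controllable states. For $b\ge1$, the inequality is also necessary for all costs of this class to work. In particular, privileged coordinates are not needed. At a regular setpoint with degree of nonholonomy $r\ge2$, and for $b\ge1$, the Euclidean penalty $|q|^a$ is stabilizing for some sampling time and horizon if and only if $1/a\ge m(r-1)+1/b$, or $r=2$ and $b>2$.
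\end{abstract}

\noindent\textbf{Keywords:} Model Predictive Control, Nonholonomic System, Stage Cost Design, Sub-Riemannian Geometry

\section{Introduction}
A wheeled vehicle corrects a small lateral error only through a much larger maneuver. This complicates setpoint control, and it rules out continuous time-invariant stabilizing feedback~\cite{Brockett83}. In MPC without terminal conditions, the maneuver may cost more than the error it removes, and then the vehicle stops short of the setpoint. M\"uller and Worthmann~\cite{MW17} proved that this happens to the differential-drive robot with quadratic costs, whatever the horizon. Rosenfelder et al.~\cite{REKE23} gave a condition for the same failure in general driftless systems.

The established remedy is to mix exponents. Worthmann et al.~\cite{W16} did so for the differential-drive robot. Coron, Gr\"une, and Worthmann~\cite{CGW20} derived such costs from homogeneous approximations, and their theory was applied to nonholonomic vehicles in~\cite{REKE23,ERE23}. The work closest to ours is that of Krendelsberger et al.~\cite{K26}. For an analytic system at a regular setpoint, with privileged coordinates $z_i$ and nonholonomic weights $w_i$, they show that the cost
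\begin{equation}\label{eq:mixed}
 \sum\nolimits_i Q_i|z_i(q)|^{d/w_i}+\sum\nolimits_j R_j|v_j|^d
\end{equation}
gives local asymptotic stability for a long enough horizon. They also treat dynamic extensions, for which the terms $\bar R_j|u_j|^d$ are added. These results leave open how much of this structure is needed, and where the boundary between~\eqref{eq:mixed} and the failing quadratic costs lies.

We prove three results on these questions. Theorem~\ref{th:main} gives an inequality on the exponents that ensures stability, and shows that it is sharp for the class of costs considered. Both stability theorems of~\cite{K26} are boundary cases of it. Theorem~\ref{th:main} needs neither analyticity nor regularity, admits Coriolis and damping forces, and gives exponential convergence from compact sets of null-controllable states. Theorem~\ref{th:two} shows that, for degree of nonholonomy two, a quadratic position penalty works once the input exponent exceeds two. With dynamic extension, this is proved for long sampling times only. Theorem~\ref{th:euclid} determines, at regular setpoints and for input exponents $b\ge1$, exactly which powers of the Euclidean distance are stabilizing. The answer depends on the kinematics only through the degree of nonholonomy.

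Section~\ref{sec:problem} fixes the setting. Section~\ref{sec:main} states the design and derives the theorems from three propositions. Examples follow in Section~\ref{sec:example}, and the propositions are proved in Sections~\ref{sec:suff}--\ref{sec:nec}.

\medskip
\noindent\textit{Notation}: $|\cdot|$ is the Euclidean norm or the length of an interval, $s_+=\max\{s,0\}$, $\Lie_g$ is the Lie derivative along~$g$, and $\exp(tg)$ is the flow of~$g$. The classes $\mathcal K_\infty$ and $\mathcal{KL}$ are the usual ones. Positive constants $c,C$ may change from line to line. They may depend on the system, the cost, and fixed time lengths, but not on the trajectory or on small parameters. We write $\phi\asymp\psi$ for $c\psi\le\phi\le C\psi$.

\section{Problem Formulation}\label{sec:problem}
Throughout, the setpoint is the origin. All local statements use the data only near that point.

\subsection{Kinematic Systems}
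For smooth vector fields $g_1,\dots,g_{n_v}$ on $\R^n$, consider
\begin{equation}\label{eq:kin}
 \dot q=\sum\nolimits_{j=1}^{n_v}g_j(q)v_j=G(q)v .
\end{equation}
Let $\Delta^k(q)$ be the span at $q$ of the Lie brackets of the $g_j$ of length at most~$k$. The degree of nonholonomy $r$ is the least $k$ with $\Delta^k(0)=\R^n$. The weights are $w_i=\min\{k:\dim\Delta^k(0)\ge i\}$. The origin is \emph{regular} if all $\Delta^k$ have constant dimension near it. A function has order at least $k$ at a point if all its derivatives $\Lie_{g_{j_1}}\cdots\Lie_{g_{j_s}}$ with $0\le s<k$ vanish there. Coordinates $z$ are \emph{privileged} if each $z_i$ has order~$w_i$.

The sub-Riemannian distance $\rho(q)$ is the infimum of $\int|v|\,dt$ over the trajectories of~\eqref{eq:kin} from $0$ to~$q$. If $r$ is finite, the following holds at regular and singular points alike~\cite{Bel96}, \cite[Ch.~1, 2]{Jean14}. Privileged coordinates exist, and near the origin $\rho$ is continuous with
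\begin{equation}\label{eq:ballbox}
 \rho\asymp\sum\nolimits_i|z_i|^{1/w_i},\qquad c\rho(q)^r\le|q|\le C\rho(q).
\end{equation}
Further, let $\Lambda_\lambda=\operatorname{diag}(\lambda^{w_1},\dots,\lambda^{w_n})$. In privileged coordinates, the fields $g_j^\lambda(z)=\lambda\Lambda_\lambda^{-1}g_j(\Lambda_\lambda z)$ converge as $\lambda\to0$, with all derivatives and locally uniformly, to complete fields $\hat g_j$. These form the nilpotent approximation, and their brackets span~$\R^n$.

\subsection{Kinematic Systems with Dynamic Extension}
A dynamic extension adds the equation $M(q)\dot v+k(q,v)=B(q)u$ with invertible $M$, where $k$ collects Coriolis and damping forces. In~\cite{K26}, $k=0$. We write the equation as
\begin{equation}\label{eq:dyn}
 \dot v=A(q)u+F(q,v),\qquad u\in\R^{n_v}.
\end{equation}
To treat both classes together, we put $m=1$, $x=q$, $u=v$ for the system~\eqref{eq:kin}, and $m=2$, $x=(q,v)$ for the system \eqref{eq:kin}, \eqref{eq:dyn}. The \emph{rest state} at $q$ is $x=q$ or $x=(q,0)$, respectively.

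\begin{ass}\label{ass}
(i) The degree of nonholonomy $r$ is finite. If $m=2$, then in addition: (ii) $A$ and $F$ are smooth, $A(0)$ is invertible, and $F(q,0)=0$ for all $q$; (iii) $\operatorname{rank}G(0)=n_v$.
\end{ass}

\subsection{Model Predictive Control}
A trajectory is admissible if its input is measurable with values in $\U$, a compact convex neighborhood of zero. Let $\mathcal C$ be the set of states that can be steered admissibly to the origin in finite time. A stage cost is a continuous function with $\ell(0,0)=0$ and $\ell(x,u)\ge\alpha_1(|x|)$ for some $\alpha_1\in\mathcal K_\infty$. For $T\in(0,\infty]$, let
\begin{equation}\label{eq:ocp}
 V_T(\hat x)=\inf\Big\{\int_0^T\ell(x(t),u(t))\,dt:\ (x,u)\text{ admissible},\ x(0)=\hat x\Big\}.
\end{equation}
Given a finite horizon $T$ and a sampling time $\delta\in(0,T)$, a \emph{closed-loop solution} results from applying a minimizer of~\eqref{eq:ocp} for the time $\delta$ and repeating this from the state reached. Any choice of minimizers is allowed. As in~\cite{CGW20}, we assume that minimizers exist. If $\ell$ is convex in $u$, this is automatic near the origin by Lemma~\ref{lem:aux}(i) in the appendix and the Filippov--Cesari theorem~\cite{Cesari83}. It is then automatic everywhere if $m=1$ and $G$ grows at most linearly.

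\begin{definition}
The origin is locally (globally) asymptotically stable if there is $\beta\in\mathcal{KL}$ such that $|x(t)|\le\beta(|x(0)|,t)$ for all closed-loop solutions starting near the origin (anywhere). A nonzero rest state is a \emph{stall state} if $u\equiv0$ minimizes~\eqref{eq:ocp} there. It is a \emph{trap} if $u\equiv0$ is the only minimizer.
\end{definition}

If traps accumulate at the origin, then asymptotic stability fails for every sampling time and every choice of minimizers.

\section{Stabilizing Model Predictive Control}\label{sec:main}

\subsection{Design Procedure}
The design uses only two-sided bounds on the stage cost.

\begin{definition}
Let $0<d_-\le d_+$ and $b>0$. A stage cost has \emph{type} $(d_-,d_+,b)$ if, for $x$ near the origin and $u\in\U$,
\[
 c\big(\rho(q)^{d_+}+|v|^b+|u|^b\big)\le\ell(x,u)\le C\big(\rho(q)^{d_-}+|v|^b+|u|^b\big).
\]
Such a cost is \emph{separable} if $b\ge1$ and $\ell=\ell_0(q)+\ell_1(v,u)$ with a convex function $\ell_1\asymp|v|^b+|u|^b$.
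\end{definition}

\noindent\textbf{Step 1: Position penalty.} Choose a positive definite penalty $\ell_0(q)$.

\noindent\textbf{Step 2: Orders.} Read off $d_\pm$ from~\eqref{eq:ballbox}. For $\ell_0=\sum_iQ_i|z_i|^{a_i}$, take $d_-=\min_ia_iw_i$ and $d_+=\max_ia_iw_i$. For $\ell_0=|q|^a$, take $d_-=a$ and $d_+=ra$.

\noindent\textbf{Step 3: Input exponent.} Penalize $v$ and $u$ with an exponent $b$, adjusting $\ell_0$ if necessary, so that
\begin{equation}\label{eq:cond}
 m\,(d_+-d_-)\le1-\frac{d_-}{b}.
\end{equation}

To interpret this condition, put
\begin{equation}\label{eq:theta}
 \theta=\frac{1-d_-/b}{m},\qquad d_*=d_-+\theta .
\end{equation}
For a maneuver of size $\lambda$ and duration $\tau$, the position penalty $\lambda^{d_-}$ and the input penalty $(\lambda/\tau^m)^b$ balance at $\tau=\lambda^\theta$. The maneuver then costs about $\lambda^{d_*}$. Condition~\eqref{eq:cond} says that $d_*\ge d_+$.

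\subsection{Stability of MPC: The Exponent Condition}

\begin{theorem}\label{th:main}
Let Assumption~\ref{ass} hold, and let $0<d_-\le d_+$ and $b>0$.
\begin{enumerate}[(a)]
\item Suppose that~\eqref{eq:cond} holds and that $\ell$ has type $(d_-,d_+,b)$. For every $\delta>0$ and every compact $K\subset\mathcal C$, there is $T_0$ with the following property. For each $T\ge T_0$, all closed-loop solutions starting in $K$ converge to the origin, and all those starting near the origin satisfy
\begin{equation}\label{eq:exp}
 |x(t)|\le C|x(0)|^{c}e^{-ct},\qquad t\ge0 .
\end{equation}
In particular, the origin is locally asymptotically stable. If $d_-=d_+=b$, Assumption~\ref{ass}(iii) is not needed.
\item If the inequality~\eqref{eq:cond} is strict, the local estimate~\eqref{eq:exp} holds for all $T>\delta>0$.
\item If $b\ge1$ and~\eqref{eq:cond} fails, there is a separable cost of type $(d_-,d_+,b)$ for which traps accumulate at the origin for every $T$.
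\end{enumerate}
\end{theorem}

The cost~\eqref{eq:mixed} and its dynamic version have type $(d,d,d)$, so part~(a) contains \cite[Th.~1, 2]{K26}. No controller achieves convergence from outside $\mathcal C$, because $\mathcal C$ contains a neighborhood of the origin.

The usual route to stability is cost controllability, $V_\infty(x)\le\gamma\min_u\ell(x,u)$, see~\cite{CGW20,RA12}. We use a weaker estimate along trajectories, which is related to the detectability and observability conditions in~\cite{GMTT05,AK16}.

\begin{proposition}\label{prop:cost}
Under the hypotheses of Theorem~\ref{th:main}(a), all $x$ near the origin lie in $\mathcal C$ and satisfy $V_\infty(x)\le C|x|^c$. For every $h>0$, there are $\gamma,E_0>0$ such that each admissible trajectory of duration $h$ and cost $E\le E_0$ passes through a state with $V_\infty\le\gamma E$. If~\eqref{eq:cond} is strict, $\gamma$ can be made arbitrarily small by decreasing $E_0$.
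\end{proposition}
\begin{proof}See Section~\ref{sec:suff}.\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
(a) We pass from local bounds to sublevel sets as in~\cite{BGW14}. An input that steers $\hat x\in\mathcal C$ to the origin steers nearby states close to the origin at bounded cost. Hence $V_\infty$ is locally bounded on $\mathcal C$. Fix $L\ge1$ with $V_\infty\le L$ on $K$, and apply Proposition~\ref{prop:cost} with $h=\delta$.

Let $V_T(\hat x)\le L$, take an optimal trajectory, and put $J(t)=\int_t^T\ell$. By optimality, $J(t)\le V_\infty(x(t))$. For $t\le T-h$, let $E=J(t)-J(t+h)$. If $E\le E_0$, then $J(t+h)\le\gamma E$ by the proposition, since $J$ is nonincreasing. Otherwise $J(t+h)\le(L/E_0)E$. Therefore
\[
 J(t+h)\le\kappa J(t),\qquad \kappa=\frac{\gamma'}{1+\gamma'}<1,\quad\gamma'=\max\{\gamma,L/E_0\}.
\]
Let $N=\lfloor T/h\rfloor-1\ge1$ be so large that $\kappa^NL\le E_0$ and $\kappa+\gamma\kappa^N<1$. Then $J(T-h)\le\kappa^NV_T(\hat x)\le E_0$, so $V_\infty(x(s))\le\gamma J(T-h)$ for some $s\in[T-h,T]$. Following the trajectory from $\delta$ to $s$ gives
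\begin{equation}\label{eq:decrease}
 V_T(x(\delta))\le V_\infty(x(\delta))\le J(\delta)+\gamma J(T-h).
\end{equation}
The right-hand side is at most $(\kappa+\gamma\kappa^N)V_T(\hat x)$. Thus $V_T$ decays geometrically along the sampling instants. Lemma~\ref{lem:aux}(i) and the bound $V_T(x)\le C|x|^c$ give convergence and~\eqref{eq:exp}.

(b) Take $h=\min\{\delta,T-\delta\}$ and $\gamma=1/4$. If $V_T(\hat x)\le E_0$, then $J(\delta)\le\gamma V_T(\hat x)$, and~\eqref{eq:decrease} gives $V_T(x(\delta))\le V_T(\hat x)/2$. We conclude as in~(a).

(c) This is Proposition~\ref{prop:trap}(i) below.
\end{proof}

\subsection{Stability of MPC: Degree of Nonholonomy Two}
An individual cost may be stabilizing although it violates~\eqref{eq:cond}.

\begin{theorem}\label{th:two}
Let Assumption~\ref{ass} hold with $r\le2$, and let $\ell$ be separable with $b>2$. Suppose that $\ell_0$ is $C^2$ without critical points on a punctured neighborhood of the origin.
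\begin{enumerate}[(a)]
\item If $m=1$, the origin is locally asymptotically stable for all $T>\delta>0$. It is globally asymptotically stable if, in addition, $G$ grows at most linearly, $\Delta^2=\R^n$ everywhere, and $\ell_0$ is $C^2$ without critical points on $\R^n\setminus\{0\}$.
\item If $m=2$, there is $\tau_0$ such that the origin is locally asymptotically stable whenever $\min\{\delta,T-\delta\}\ge\tau_0$.
\end{enumerate}
\end{theorem}

The proof rests on an exact criterion. A related sufficient condition, which asks for $V_t(x)<t\min_u\ell(x,u)$ for all $t>0$, appears in \cite[Rem.~2(ii) of the arXiv version]{CGW20}.

\begin{proposition}\label{prop:stall}
Let Assumption~\ref{ass} hold and let $\ell$ be separable. There is $\tau_0\ge0$, with $\tau_0=0$ for $m=1$, such that the following holds if $\min\{\delta,T-\delta\}\ge\tau_0$. The origin is locally asymptotically stable if and only if stall states do not accumulate at it. If $m=1$, $G$ grows at most linearly, and there are no stall states, then the origin is globally asymptotically stable.
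\end{proposition}
\begin{proof}See Section~\ref{sec:stall}.\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:two}]
Let $\hat q\ne0$ be a point at which the hypotheses hold. We show that its rest state is not a stall state. Use $v=\eta\dot\xi$ with a fixed smooth $\xi$ satisfying $\xi(0)=\dot\xi(0)=0$. As $\eta\to0$, the input is $O(\eta)$ and hence admissible, and $\int_0^T\ell_1=O(\eta^b)=o(\eta^2)$. With $H_{ij}=\Lie_{g_i}\Lie_{g_j}\ell_0(\hat q)$, we have, uniformly on $[0,T]$,
\[
 \ell_0(q(t))-\ell_0(\hat q)=\eta\sum_j\Lie_{g_j}\ell_0(\hat q)\,\xi_j(t)+\eta^2\sum_{i,j}H_{ij}\int_0^t\xi_i\dot\xi_j+o(\eta^2).
\]
If some $\Lie_{g_j}\ell_0(\hat q)\ne0$, take $\xi_j=\pm t^2$ and all other components zero. One of the signs gives a lower cost than rest for small $\eta>0$.

Otherwise, $H_{ij}-H_{ji}=\Lie_{[g_i,g_j]}\ell_0(\hat q)\ne0$ for some $i,j$, because $\Delta^2(\hat q)=\R^n$. We excite this bracket by sinusoids, cf.~\cite{MS93}. Take $\xi_i=\cos(\omega t^2)-1$, $\xi_j=\sin(\omega t^2)$, and all other components zero. The coefficient of $\eta^2$ equals $\frac12(H_{ij}-H_{ji})\omega t^2$ up to a term bounded independently of $\omega$. Fix $\omega\in\R$ so that the integral of this coefficient over $[0,T]$ is negative. For small $\eta$, the cost is again lower than at rest. Proposition~\ref{prop:stall} completes the proof.
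\end{proof}

\subsection{Stability of MPC: Euclidean Stage Costs}
For a positive definite matrix $Q$, $a>0$, and $b\ge1$, consider
\begin{equation}\label{eq:euclid}
 \ell(x,u)=(q^\top Qq)^{a/2}+\ell_1(v,u),\qquad\ell_1\text{ convex},\quad\ell_1\asymp|v|^b+|u|^b .
\end{equation}

\begin{theorem}\label{th:euclid}
Let Assumption~\ref{ass} hold, and let the origin be regular with $r\ge2$. For the cost~\eqref{eq:euclid}, there are $T>\delta>0$ for which the origin is locally asymptotically stable if and only if
\begin{equation}\label{eq:threshold}
 \frac1a\ge m(r-1)+\frac1b\qquad\text{or}\qquad(r=2\text{ and }b>2).
\end{equation}
Under the first alternative, the conclusions of Theorem~\ref{th:main}(a) hold, even without regularity.
\end{theorem}

\begin{proposition}\label{prop:trap}
Let Assumption~\ref{ass} hold and let $b\ge1$. Traps accumulate at the origin for every $T>0$
\begin{enumerate}[(i)]
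\item for a suitable separable cost of type $(d_-,d_+,b)$, if~\eqref{eq:cond} fails;
\item for every cost~\eqref{eq:euclid}, if the origin is regular, $r\ge2$, and~\eqref{eq:threshold} fails.
\end{enumerate}
\end{proposition}
\begin{proof}See Section~\ref{sec:nec}.\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:euclid}]
The cost~\eqref{eq:euclid} has type $(a,ra,b)$. For this type, \eqref{eq:cond} is the first alternative in~\eqref{eq:threshold}, so Theorem~\ref{th:main} applies. Theorem~\ref{th:two} covers the second alternative, and Proposition~\ref{prop:trap}(ii) gives necessity.
\end{proof}

\section{Design Procedure: Examples}\label{sec:example}

\subsection{Articulated Vehicle}
The vehicle studied in~\cite{K26} has the control vector fields
\[
 g_1=\Big[\cos q_3\ \ \sin q_3\ \ \frac{\sin q_4}{1+\cos q_4}\ \ 0\Big]^\top,\qquad
 g_2=\Big[0\ \ 0\ \ \frac1{1+\cos q_4}\ \ 1\Big]^\top .
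\]
The origin is regular with $r=3$. By Theorem~\ref{th:euclid}, the cost $|q|^a+|v|^2$ stabilizes the kinematic model locally, for long horizons, exactly when $a\le2/5$. With a dynamic extension satisfying Assumption~\ref{ass}, the cost $|q|^a+|v|^2+|u|^2$ does so exactly when $a\le2/9$. No cost~\eqref{eq:euclid} with $a=2$ works for any horizon. This agrees with the stagnation seen in the simulation in~\cite{K26}.

\subsection{Differential-Drive Robot}
For $\dot q=[v_1\cos q_3\ \ v_1\sin q_3\ \ v_2]^\top$, we have $\Delta^2=\R^3$ everywhere. The cost $|q|^2+v_1^2+v_2^2$ fails for every horizon~\cite{MW17}. By Theorem~\ref{th:two}, the cost $|q|^2+v_1^4+v_2^4$ gives global asymptotic stability for all $T>\delta>0$. So does the mixed-exponents cost $q_1^4+q_2^2+q_3^4+v_1^4+v_2^4$ of~\cite{W16}.

\section{Sufficiency: Cost Estimates}\label{sec:suff}
We first bound the cost of a maneuver of given size and duration.

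\begin{lem}\label{lem:steer}
Let Assumption~\ref{ass}(i),(ii) hold and let $\ell$ have type $(d_-,d_+,b)$. There is $c_0>0$ such that the following holds for $0<\tau\le1$ and $0<\varrho\le c_0\tau^m$. Every state with $\rho(q)\le\varrho$, and with $\tau|v|\le\varrho$ if $m=2$, lies in $\mathcal C$ and satisfies
\[
 V_\infty(x)\le C\tau\big(\varrho^{d_-}+(\varrho/\tau^m)^b\big).
\]
\end{lem}
\begin{proof}
We use a standard fact: each $q$ near the origin is joined to it by $2n$ arcs of the flows of the $g_j$, with flow times of size at most $C\rho(q)$. To see this, recall from Krener's theorem~\cite{Krener74} that some map
\[
 (t_1,\dots,t_n)\mapsto\exp(t_n\hat g_{j_n})\circ\dots\circ\exp(t_1\hat g_{j_1})(0)
\]
has rank $n$ at some point. Append the same flows in reverse order. This gives a map $\hat\Phi$ of $2n$ times and a point $t^*$ at which $\hat\Phi$ vanishes and has rank $n$. Let $\Phi_\lambda$ and $\Phi$ be the corresponding maps for $g_j^\lambda$ and $g_j$. Then $\Phi_\lambda\to\hat\Phi$ in $C^1$ on a ball around $t^*$. By the inverse function theorem, the image of this ball under $\Phi_\lambda$ contains a fixed neighborhood of zero for all small $\lambda$. Since $\Phi(\lambda t)=\Lambda_\lambda\Phi_\lambda(t)$, the fact follows from~\eqref{eq:ballbox} with $\lambda=C\rho(q)$.

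If $m=2$, first reduce $v$ linearly to zero in time $\tau$, which keeps $\rho\le2\varrho$. Next, traverse each of the $2n$ arcs in time $\tau$, using a rescaled fixed smooth velocity profile that vanishes at both ends. Throughout, $\rho\le C\varrho$, $|v|\le C\varrho/\tau$, and $|\dot v|\le C\varrho/\tau^2$. For $m=2$, we have $u=A^{-1}(\dot v-F)$ and $|F|\le C|v|$. So in both cases $|u|\le C\varrho/\tau^m$, which is admissible for small $c_0$. The maneuver lasts at most $(2n+1)\tau$, and the upper bound on $\ell$ gives the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cost}]
The first assertion is Lemma~\ref{lem:steer} with $\tau=1$ and $\varrho=C|x|^{1/r}$.

For the second, we may assume $E>0$. By Lemma~\ref{lem:aux}(i), the trajectory stays near the origin. Condition~\eqref{eq:cond} gives $\theta\ge0$ and $d_*\ge d_+$, and both inequalities are strict if~\eqref{eq:cond} is. Put $\lambda=E^{1/d_*}$ and $\tau=\lambda^\theta$. We claim that at some time
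\begin{equation}\label{eq:goodtime}
 \rho(q)\le\chi\lambda\qquad\text{and, if $m=2$,}\qquad\tau|v|\le\chi\lambda ,
\end{equation}
where $\chi=\chi(E)$ stays bounded as $E\to0$, and tends to zero if~\eqref{eq:cond} is strict. Given this, $\chi\lambda/\tau^m=\chi\lambda^{d_-/b}$ is small. Lemma~\ref{lem:steer} then yields $V_\infty\le C(\chi^{d_-}+\chi^b)E$, as required.

At a time with $\ell\le6E/h$, we have
\begin{equation}\label{eq:pointwise}
 \rho(q)\le C\lambda^{d_*/d_+},\qquad|v|\le CE^{1/b}.
\end{equation}
This proves~\eqref{eq:goodtime} for $m=1$. For $m=2$, note that $E^{1/b}=\lambda^{1-2\theta+\theta/b}$. Hence $\tau|v|\le C\lambda^{1+\theta(1/b-1)}$, which suffices if $\theta=0$ or $b<1$. So far, Assumption~\ref{ass}(iii) has not been used.

Now let $m=2$, $\theta>0$, and $b\ge1$. For small $E$ we have $\tau\le h$, so some interval $I$ of length $\tau$ carries cost at most $2\tau E/h$. Its first and last thirds contain times $s_1$ and $s_2$ at which~\eqref{eq:pointwise} holds. H\"older's inequality gives $\int_I(|v|+|u|)\le C\tau E^{1/b}$. By Lemma~\ref{lem:aux}(ii) and~\eqref{eq:ballbox},
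\[
 \tau|v(s_1)|\le C\big(\lambda^{d_*/d_+}+\tau^2E^{1/b}\big)=C\big(\lambda^{d_*/d_+}+\lambda^{1+\theta/b}\big).
\]
Thus~\eqref{eq:goodtime} holds at $s_1$.
\end{proof}

\section{Stall States: Descent of the Value Function}\label{sec:stall}
The mean cost of a trajectory can be lowered by inserting a pause. With inertia, the system must first be brought to a halt. We do this along its own path by time scaling, cf.~\cite{Hol84}.

\begin{lem}\label{lem:pause}
Let Assumption~\ref{ass} hold and let $\ell$ be separable. There are $\tau_0\ge0$ and $E_0>0$, with $\tau_0=0$ and $E_0=\infty$ for $m=1$, such that the following holds for all positive $h,\tau\ge\tau_0$. If an admissible trajectory of duration $h$ has cost $\mu h\le E_0$, then
\[
 V_{h+\tau}(x(0))\le\mu(h+\tau).
\]
The inequality is strict unless $v\equiv0$ and $u\equiv0$.
\end{lem}
\begin{proof}
If $v\equiv0$ and $u\equiv0$, remain at rest. So let $\int\ell_1>0$. For $m=1$, pause for the time $\tau$ where $\ell_0(q(t))$ is smallest. This value is less than $\mu$.

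Let $m=2$ and $\tau_0\ge1$. The constants below do not depend on $h$ or $\tau$. By Lemma~\ref{lem:aux}(i) on unit intervals, $x$ is uniformly small if $E_0$ is small.

\emph{The stopping point.} Put $Y=|\ell_0(q)-\mu|+\ell_1(v,u)$ on $[0,h]$ and $Y=0$ elsewhere. Let $\Gamma(s)=\int_{s-1}^{s+1}Y(t)|t-s|^{-1/2}dt$. Since $\int_0^h(\ell-\mu)=0$,
\[
 0<\int_0^h\Gamma\le4\int_0^hY=8\int_0^h(\mu-\ell_0(q))_+ .
\]
Hence there is $s\in[0,h]$ with $\zeta:=\mu-\ell_0(q(s))>0$ and $\Gamma(s)\le8\zeta$. Choose a unit interval in $[0,h]$ containing $s$, and shift time so that it is $[0,1]$. By averaging, there is $s'\in[3/8,5/8]$ with
\[
 \int_0^1Y(t)|t-s'|^{-1/2}dt\le C\int_0^1Y\le C\Gamma(s).
\]

\emph{The new trajectory.} We use $q\circ\sigma$, where $\dot\sigma=1$ while $\sigma\notin[0,1]$. The set where $u\notin\frac12\U$ has measure at most $CE_0\le1/8$. So, as $\sigma$ crosses $[0,1/4]$, we can lower $\dot\sigma$ from $1$ to $1/2$ with $|\ddot\sigma|\le4$, and with $\ddot\sigma=0$ wherever $u(\sigma)\notin\frac12\U$. On $[3/4,1]$ we raise $\dot\sigma$ back to $1$ in the same way. In between, $\sigma$ halts at $s'$, moves to $s$, waits there for a time $\tau'$, returns to a halt at $s'$, and moves on. These motions are as fast as the bounds $|\dot\sigma|\le1/2$ and $|\ddot\sigma|\le1$ allow. They fit in, because the braking distance is $1/8$.

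The new velocity is $\tilde v=\dot\sigma v$, and the new input is
\[
 \tilde u=\dot\sigma^2u+A(q)^{-1}\big[\ddot\sigma v+\dot\sigma^2F(q,v)-F(q,\dot\sigma v)\big],
\]
where $q,v,u$ are evaluated at $\sigma$. As $-1/2\le\dot\sigma\le1$, the second summand has norm at most $C(|\ddot\sigma|+1-\dot\sigma^2)|v|$. Where $\ddot\sigma=0$, the input $\tilde u$ is thus a convex combination of $u$ and a small vector. Elsewhere, it is the sum of an element of $\frac12\U$ and a small vector. So $\tilde u$ is admissible, and $\ell_1(\tilde v,\tilde u)\le C\ell_1(v,u)$.

\emph{Its cost.} Apart from the wait, $\sigma$ passes almost every point of $[0,1]$ at most three times, with speed at least $\frac12\min\{|\sigma-s|,|\sigma-s'|\}^{1/2}$. These passages take a time of at most $C$, and they contribute at most $C\Gamma(s)$ to $\int(\ell-\mu)$. For large $\tau_0$, we can therefore choose $\tau'\ge\tau-C$ so that the total duration is $h+\tau$. The original trajectory has $\int(\ell-\mu)=0$, and its replaced part contributes at least $-\Gamma(s)$. Along the new trajectory,
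\[
 \int(\ell-\mu)\le C\Gamma(s)-\tau'\zeta\le(8C-\tau')\zeta ,
\]
which is negative for large $\tau_0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:stall}]
Every stall state is a constant closed-loop solution, which proves necessity.

For sufficiency, note that $V_T$ is upper semicontinuous, because the cost of a fixed input depends continuously on the initial state. So $\Omega=\{V_T\le L\}$ is a neighborhood of the origin for each $L>0$. By Lemma~\ref{lem:aux}(i), we can choose $L\le E_0$ such that $\Omega$ contains no stall state and all trajectories on $[0,T]$ of cost at most $L$ stay in one compact set. Under the global hypotheses, every $L$ has these properties. Indeed, such a trajectory visits $\{\alpha_1(|x|)\le L/T\}$, and Gr\"onwall's inequality applies.

Take an optimal trajectory from $\hat x\in\Omega\setminus\{0\}$, with mean costs $\mu_1$ on $[0,\delta]$ and $\mu_2$ on $[\delta,T]$. Lemma~\ref{lem:pause}, applied to the first piece, gives $V_T(\hat x)\le T\mu_1$. Equality would make $\hat x$ a stall state. Since $V_T(\hat x)=\delta\mu_1+(T-\delta)\mu_2$, it follows that $\mu_2<\mu_1$. The lemma, applied to the second piece, now gives
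\begin{equation}\label{eq:strict}
 V_T(x(\delta))\le T\mu_2<V_T(\hat x).
\end{equation}

This decrease is uniform on $\{\varepsilon\le V_T\le L\}$ for each $\varepsilon>0$. Suppose instead that it tends to zero along optimal trajectories $x_k$ starting in this set. Along a subsequence, the states converge uniformly and the inputs weakly-$*$. The dynamics are affine and the cost is convex in $u$. Hence the limit $x$ is admissible, and its cost is at most $\liminf V_T(x_k(0))$~\cite{Cesari83}. By upper semicontinuity, $x$ is optimal, $V_T(x_k(0))\to V_T(x(0))\in[\varepsilon,L]$, and
\[
 V_T(x(\delta))\ge\limsup V_T(x_k(\delta))=V_T(x(0)).
\]
This contradicts~\eqref{eq:strict}.

Thus $V_T$ decreases to zero along the sampling instants, uniformly over all closed-loop solutions from $\Omega$. With Lemma~\ref{lem:aux}(i), this gives stability, uniform boundedness, and uniform attraction, hence a $\mathcal{KL}$ estimate. In the global case, each compact set lies in some $\Omega$, since $V_T\le T\ell_0$.
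\end{proof}

\section{Necessity: Construction of Traps}\label{sec:nec}
In this section, Assumption~\ref{ass} holds, $b\ge1$, and $T$ is fixed. Note that $d_*>0$ in~\eqref{eq:theta}. A \emph{competitor} is an admissible trajectory on $[0,T]$ that starts at a rest state and costs no more than staying there. We must find rest states near the origin whose competitors all have $u\equiv0$. By Lemma~\ref{lem:aux}(i), these competitors stay near the origin.

\subsection{The Cost of Crossing a Barrier}

\begin{lem}\label{lem:cross}
Fix $C_0,d_->0$. Consider an admissible trajectory on $[0,T]$ near the origin that starts at a rest state. Suppose that $\int_0^T(|v|^b+|u|^b)\le C_0E$ and $|q(t)-q(0)|\le C_0D$ for all $t$, where $D,E>0$.
\begin{enumerate}[(i)]
\item If $m=2$, then $\max|v|\le C(D/\tau+\tau^{1-1/b}E^{1/b})$ for all $\tau>0$.
\item If $D\le C_0\int_I|v|$ for an interval $I$ with $|I|\le C_0E/D^{d_-}$, then $D^{d_*}\le CE$.
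\end{enumerate}
\end{lem}
\begin{proof}
(i) For $\tau\le T$, use Lemma~\ref{lem:aux}(ii) and H\"older's inequality on intervals of length $\tau$. For $\tau>T$, use $v(0)=0$ to get $|v|\le C\int_0^T(|v|+|u|)\le CT^{1-1/b}E^{1/b}$.

(ii) We have $D\le C|I|^{m-1/b}E^{1/b}$. For $m=1$, this is H\"older's inequality. For $m=2$, insert (i) into $D\le C_0|I|\max|v|$. Take for $\tau$ a large fixed multiple of $|I|$, so that the term containing $D$ is absorbed on the left. The bound on $|I|$ now gives $D^{1+d_-(m-1/b)}\le CE^m$. The exponent on the left equals $md_*$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:trap}(i)]
Here $d_+>d_*$. Put $\lambda_k=8^{-k}$ for $k\ge0$. Let $\phi$ be the piecewise linear function on $(0,1]$ with the nodes
\[
 \phi(\lambda_k)=\lambda_k^{d_+},\qquad\phi(\lambda_k/2)=\phi(\lambda_k/4)=\lambda_k^{d_-},
\]
and let $\phi(0)=0$. Then $(s/8)^{d_+}\le\phi(s)\le(8s)^{d_-}$. Take $\ell_0=\phi\circ\rho$ near the origin, extended to a continuous, positive definite, proper function. The cost $\ell_0+|v|^b+|u|^b$ is separable of type $(d_-,d_+,b)$.

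Let $k$ be large. Suppose that a competitor with $u\not\equiv0$ starts at a point with $\rho=\lambda_k$. Its cost is at most $T\lambda_k^{d_+}$. Since $\phi\ge\lambda_k^{d_+}$ on $[\lambda_k/4,1]$, it must enter $\{\rho<\lambda_k/4\}$. Define $j\le k$ by $\lambda_j\le\max_t\rho(q(t))<8\lambda_j$. The competitor crosses the shell $\lambda_j/4\le\rho\le\lambda_j/2$, staying inside it, during some interval $I$. Then $\int_I|v|\ge\lambda_j/4$ and $|I|\le T\lambda_k^{d_+}/\lambda_j^{d_-}$. Lemma~\ref{lem:cross}(ii), with $D=\lambda_j$ and $E=\lambda_k^{d_+}$, gives $\lambda_k^{d_*}\le\lambda_j^{d_*}\le C\lambda_k^{d_+}$. This is false for large $k$.
\end{proof}

\subsection{Displacement in the Directions of Highest Weight}
A Euclidean penalty has no built-in barriers, so we must also exclude progress through many small oscillations. Unlike~\eqref{eq:ballbox}, the next estimate weights the length of a path by the distance from its starting point.

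\begin{lem}\label{lem:geo}
Let the origin be regular and $r\ge2$. Consider a trajectory of~\eqref{eq:kin} on $[0,T]$ in a small ball around the origin. Put $q_0=q(0)$, $y=q-q_0$, and $I_k=\int_0^T|y|^k|v|\,dt$. Let $W=I_2$ if $r=3$, and $W=I_1^{r/2}$ otherwise. Then every unit vector $\nu\perp\Delta^{r-1}(q_0)$ satisfies
\[
 |\nu^\top y(t)|\le C\big(|y(t)|^2+W\big),\qquad t\in[0,T].
\]
\end{lem}
\begin{proof}
Choose brackets $Y_1,\dots,Y_n$ of lengths $w_1,\dots,w_n$ that form a basis at the origin. By regularity, those with $w_i\le k$ span $\Delta^k$ at all nearby points. The inverse $z(\cdot;q_0)$ of $z\mapsto\exp(\sum_iz_iY_i)(q_0)$ is then a system of privileged coordinates at $q_0$~\cite[Ch.~2]{Jean14}, and it is jointly smooth in both arguments. The function
\[
 \varphi_0=\sum\nolimits_{w_i=r}\big(\nu^\top Y_i(q_0)\big)\,z_i(\cdot;q_0)
\]
has order at least $r$ at $q_0$, and its gradient there is $\nu$. Its derivatives are bounded uniformly in $q_0$ and $\nu$. Hence $|\varphi_0(q)-\nu^\top y|\le C|y|^2$, and it remains to bound $\varphi_0(q(t))$.

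Choose linear forms $\pi_j$ on $\R^n$ that restrict to a basis of the dual of $\Delta^1(0)$. Let $X_j$ be the smooth local frame of $\Delta^1$ dual to them. Each $X_j$ is a combination of the $g_i$ with smooth coefficients, so $\Lie_{X_j}$ lowers orders by at most one. With $\xi_j=\pi_j(y)$, we have $\dot q=\sum_jX_j(q)\dot\xi_j$, $|\xi|\le C|y|$, and $|\dot\xi|\le C|v|$. For smooth $\varphi$ with $\varphi(q_0)=0$, integration by parts gives
\begin{equation}\label{eq:parts}
 \varphi(q(t))=\sum_j\xi_j(t)\,\Lie_{X_j}\varphi(q(t))-\sum_{i,j}\int_0^t\xi_j\,\dot\xi_i\,\Lie_{X_i}\Lie_{X_j}\varphi(q)\,ds .
\end{equation}

If $r=3$, the functions $\Lie_{X_j}\varphi_0$ and $\Lie_{X_i}\Lie_{X_j}\varphi_0$ vanish at $q_0$, so they are bounded by $C|y|$. Then~\eqref{eq:parts} gives $|\varphi_0(q(t))|\le C(|y(t)|^2+I_2)$.

For the other values of $r$, we show that $|\varphi(q(t))|\le C\|\varphi\|_{C^k}I_1^{k/2}$ whenever $\varphi$ has order at least $k$ at $q_0$. The case $k=0$ is trivial. The case $k=1$ follows from $|y(t)|^2=2\int_0^ty^\top Gv\le CI_1$. For $k\ge2$, induction bounds the two sums in~\eqref{eq:parts} by $C\|\varphi\|_{C^k}$ times $I_1^{1/2}I_1^{(k-1)/2}$ and $I_1I_1^{(k-2)/2}$, respectively. Taking $k=r$ and $\varphi=\varphi_0$ finishes the proof.
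\end{proof}

\subsection{Traps for Euclidean Stage Costs}
The traps for quadratic costs in~\cite{MW17,REKE23} are points $q_0$ with $Qq_0\perp\Delta^1(q_0)$. We require orthogonality to $\Delta^{r-1}(q_0)$ and compare costs directly.

\begin{proof}[Proof of Proposition~\ref{prop:trap}(ii)]
After a linear change of coordinates, $Q$ is the identity. With $Y_i$ as above, the map $q\mapsto(q^\top Y_i(q))_{w_i<r}$ is a submersion at the origin and has fewer than $n$ components. So there are points $q_0\perp\Delta^{r-1}(q_0)$ with $\varepsilon=|q_0|>0$ arbitrarily small.

Consider a competitor from the rest state at such a point, with the notation of Lemma~\ref{lem:geo} and $\nu=q_0/\varepsilon$. Let $\cT_0=\{t:|y(t)|\le3\varepsilon\}$, $\cT_1=[0,T]\setminus\cT_0$, and
\[
 \cE=\varepsilon^{-2}\int_{\cT_0}|y|^2+\varepsilon^{-a}\int_{\cT_1}|y|^a+\varepsilon^{-a}\int_0^T\big(|v|^b+|u|^b\big).
\]
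On $\cT_1$ we have $|q|\ge\frac23|y|\ge2\varepsilon$. As the cost is at most $T\varepsilon^a$, it follows that $\cE\le C$. We prove
\begin{equation}\label{eq:twobounds}
 \cE\le CW/\varepsilon\qquad\text{and}\qquad W\le o(\varepsilon)\,\cE ,
\end{equation}
where $o(\cdot)$ refers to $\varepsilon\to0$ and is uniform over all competitors. For small $\varepsilon$, these bounds force $\cE=0$ and hence $u\equiv0$.

\emph{Step 1: The first bound.} For small $\varepsilon$, Lemma~\ref{lem:geo} gives
\[
 |q|^2-\varepsilon^2=|y|^2+2\varepsilon\nu^\top y\ge\tfrac12|y|^2-C\varepsilon W .
\]
The quotient $(s^{a/2}-1)/(s-1)$ extends to a positive continuous function on $[0,16]$. Taking $s=|q|^2/\varepsilon^2$, we obtain
\[
 |q|^a-\varepsilon^a\ge c\varepsilon^{a-2}|y|^2-C\varepsilon^{a-1}W\qquad\text{on }\cT_0 .
\]
On $\cT_1$, we have $|q|^a-\varepsilon^a\ge(1-2^{-a})|q|^a\ge c|y|^a$. Hence $0\ge\int_0^T(\ell-\varepsilon^a)\ge c\varepsilon^a\cE-C\varepsilon^{a-1}W$.

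\emph{Step 2: Large excursions.} Define $\theta$ and $d_*$ by~\eqref{eq:theta} with $d_-=a$, and put $\lambda=\varepsilon^{a/d_*}$. Since~\eqref{eq:threshold} fails, $ra>d_*$, and so $\lambda=o(\varepsilon^{1/r})$. Let $P=\int_{\cT_1}|y||v|$. We claim that
\begin{equation}\label{eq:P}
 |y|\le C\lambda\ \text{ on }\cT_1,\qquad P\le C\big(\lambda^2+\varepsilon^{1+a/b}\big)\cE\le o(\varepsilon^{2/r})\,\cE .
\end{equation}
We may assume $D=\max|y|>3\varepsilon$. There is an interval $I$ on which $|y|$ passes from $2D/3$ to $D$ and stays between these values. On $I$ we have $|q|\ge D/3$, so $|I|\le C\varepsilon^a/D^a$. Also $D\le C\int_I|v|$. Lemma~\ref{lem:cross}(ii) with $E=\varepsilon^a$ gives $D\le C\lambda$.

Let $m=1$ and $\kappa=a(1-1/b)=d_*-1$. By Young's inequality, $|y|^\kappa|v|\le|y|^a+|v|^b$. Thus
\[
 P\le\varepsilon^a\cE\,\sup\nolimits_{\cT_1}|y|^{1-\kappa}.
\]
This is at most $C\lambda^2\cE$ if $\kappa\le1$, and at most $C\varepsilon^{1+a/b}\cE$ if $\kappa>1$.

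Let $m=2$. Then
\[
 P\le\varepsilon^a\cE\,\max|v|\,\sup\nolimits_{\cT_1}|y|^{1-a}.
\]
If $a\ge1$, use $\max|v|\le C\int_0^T(|v|+|u|)\le C\varepsilon^{a/b}$ to get $P\le C\varepsilon^{1+a/b}\cE$. If $a<1$, Lemma~\ref{lem:cross}(i) with $\tau=\lambda^\theta$ gives $\max|v|\le C\lambda^{1-\theta}$. Since $\varepsilon^a=\lambda^{a+\theta}$, we get $P\le C\lambda^2\cE$. This proves~\eqref{eq:P}.

\emph{Step 3: The second bound.} Let $S=\int_{\cT_0}|y||v|$, so that $I_1=S+P$. By the Cauchy--Schwarz inequality, $S^2\le\varepsilon^2\cE\int_0^T|v|^2$. Recall that $v$ is bounded.

If $r=2$, then $b\le2$, because~\eqref{eq:threshold} fails. So $\int|v|^2\le C\varepsilon^a\cE$, and
\[
 W=S+P\le C\varepsilon^{1+a/2}\cE+P\le o(\varepsilon)\,\cE .
\]
If $r=3$, then
\[
 W=I_2\le C\varepsilon^2\cE+C\lambda P\le o(\varepsilon)\,\cE .
\]
If $r\ge4$, then $\cE\le C$ gives
\[
 W\le C\big(S^{r/2}+P^{r/2}\big)\le C(\varepsilon^2\cE)^{r/4}+o(\varepsilon)\,\cE^{r/2}\le o(\varepsilon)\,\cE .
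\]
This establishes~\eqref{eq:twobounds} in all cases.
\end{proof}

\section{Conclusions}
The mixed-exponents costs of~\cite{K26} belong to a larger family of stabilizing costs, described by the sharp inequality~\eqref{eq:cond}. This family contains costs that need no knowledge of the kinematics beyond an upper bound on the degree of nonholonomy. For Euclidean costs with $b\ge1$ at regular setpoints, \eqref{eq:threshold} separates stabilization from failure at every horizon.

Some questions remain. The sharpness of~\eqref{eq:cond} concerns the whole class of costs, and we have not classified all individual mixed-exponents costs. We do not know whether Theorem~\ref{th:two}(b) holds for short sampling times. Finally, as in~\cite{K26}, the theorems concern exact optimization over measurable inputs. Some of our maneuvers become arbitrarily fast near the setpoint, and $|q|^a$ is nonsmooth for $a\le1$. Implementations on a fixed time grid therefore need a separate analysis.

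\appendix
\section{Appendix: Auxiliary Estimates}

\begin{lem}\label{lem:aux}
\begin{enumerate}[(i)]
\item Let $\ell$ have type $(d_-,d_+,b)$, and let $\bar d=\max\{d_+,b\}$ and $h>0$. Every admissible trajectory of duration $h$ with sufficiently small cost $E$ satisfies $\max|x|\le CE^{1/(1+\bar d)}$.
\item Let $m=2$ and let Assumption~\ref{ass} hold. Every trajectory near the origin satisfies, for $s_1<s_2$ and $s\in[s_1,s_2]$,
\[
 |v(s)|\le C\,\frac{|q(s_2)-q(s_1)|}{s_2-s_1}+C\int_{s_1}^{s_2}(|v|+|u|)\,dt .
\]
\end{enumerate}
\end{lem}
\begin{proof}
(i) Fix a small $R>0$ and put $\psi(t)=\min\{|x(t)|,R\}$. By~\eqref{eq:ballbox} and $\ell\ge\alpha_1(|x|)$, we have $\ell\ge c\psi^{\bar d}$. Since $\U$ is compact, $\psi$ is Lipschitz with a fixed constant. Hence $\psi\ge\frac12\max\psi$ on an interval of length at least $c\max\psi$. It follows that $E\ge c(\max\psi)^{1+\bar d}$. For small $E$, this gives $\max\psi<R$, and the claim follows.

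(ii) Let $\bar G$ be the mean of $G(q(t))$ over $[s_1,s_2]$. It is close to the injective matrix $G(0)$, so $|\bar Gv(s)|\ge c|v(s)|$. The claim follows from
\[
 q(s_2)-q(s_1)=(s_2-s_1)\bar Gv(s)+\int_{s_1}^{s_2}G(q(t))\big(v(t)-v(s)\big)\,dt
\]
and $|\dot v|\le C(|v|+|u|)$.
\end{proof}

\end{document}
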